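\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Damping Oscillations in Strongly Convex and Strongly Quasiconvex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how fast a first-order method can be when its oscillations are limited. Oscillation is measured by the total increase of the objective along the polygon through all query points. Let the objective have a Lipschitz gradient and condition number $\kappa$, let its initial gap be at most $\Delta$, and allow a total increase of $\delta\Delta$, where $0\le\delta\le1$. For strongly convex functions, we prove that $\Theta(\min\{\kappa,\sqrt{\kappa/\delta}\})$ queries are necessary and sufficient to reach a gap of $\Delta/2$. The bound $\sqrt{\kappa/\delta}$ is attained by a Heavy Ball method with Hessian correction that switches friction and gradient force on and off. For strongly quasiconvex functions the price is polynomially higher: in high dimension, every randomized method needs $\Omega(\min\{\kappa,\kappa^{2/3}/\sqrt\delta\})$ queries. Acceleration remains possible in this class, since a randomized method that is given $\Delta$ needs only $O(\kappa^{3/4}/\delta)$ queries. The gap between the exponents $2/3$ and $3/4$ is left open.

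\medskip
\noindent{\small\emph{Keywords}: Hessian-driven damping; Oscillations; Strongly quasiconvex functions; Heavy Ball method; Oracle complexity.}
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}h(x),
\end{equation}
where $\nabla h$ is $L$-Lipschitz continuous and $h$ is either strongly convex or strongly quasiconvex \cite{P66}, with modulus $\gamma\in\,]0,L]$. Put $\kappa:=L/\gamma$.

Gradient descent with step $1/L$ never moves uphill, but its iteration count grows linearly with $\kappa$. Momentum \cite{P64,Nbook} lowers this count to order $\sqrt\kappa$ for strongly convex functions, and it makes the iterates oscillate. A standard remedy is the Hessian-driven damping of Alvarez, Attouch, Bolte and Redont \cite{AABR}. Its discrete form \cite{ACFR,SDJS} is the Heavy Ball method with Hessian correction,
\begin{equation}\label{hbh}
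x_{k+1}=x_k+\alpha_k(x_k-x_{k-1})-\theta_k\bigl(\nabla h(x_k)-\nabla h(x_{k-1})\bigr)-\beta_k\nabla h(x_k).
\end{equation}

Hadjisavvas, Lara, Marcavillaca and Vuong \cite{HLMV} applied \eqref{hbh} and a Nesterov-type variant to strongly quasiconvex functions, in order to gain speed while reducing oscillations. They proved linear convergence. Their contraction factors are $1-O(\kappa^{-2})$, which gradient descent also achieves, and the reduction of oscillations is shown experimentally. This leaves open how far the two aims are compatible, for these methods or for any others.

Earlier work treats oscillations in several ways. The analysis in \cite{ACFR,SDJS} gives fast decay of gradient norms. Restarting \cite{OC,SBC} and aggregated momentum \cite{LSZG} are designed to suppress them. Monotone accelerated methods \cite{BT} keep a nonincreasing sequence of accepted values, but they also evaluate extrapolated and rejected points. Mohammadi, Samuelson and Jovanovi\'c \cite{MSJ} bound the largest transient excursion of Nesterov's method, and propose as future work the design of methods that balance acceleration against transient behavior. We know of no published complexity bound under a constraint on the accumulated oscillation.

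We measure oscillation by the \emph{total ascent}: the sum of all increases of $h$ along the polygon through \emph{every} query point. Suppose the initial gap is at most $\Delta$. Let $N_{\mathcal C}(\kappa,\delta)$ and $N_{\mathcal Q}(\kappa,\delta)$ be the numbers of queries needed to reach a gap of $\Delta/2$ with total ascent at most $\delta\Delta$, for strongly convex and strongly quasiconvex functions respectively. The dimension is unrestricted and randomization is allowed. For $0\le\delta\le1$ we prove the following.

\begin{itemize}
\item \textit{Strongly convex functions}:
\begin{equation}\label{mainC}
N_{\mathcal C}(\kappa,\delta)=\Theta\bigl(\min\{\kappa,\sqrt{\kappa/\delta}\}\bigr).
\end{equation}
So the order $\sqrt\kappa$ is compatible with a total ascent equal to any fixed positive fraction of the gap. By contrast, constant parameters in \eqref{hbh} that give this order produce an ascent of order at least $\kappa^{1/4}$ times the gap on some quadratic, when $\kappa$ is large.

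\item \textit{Strongly quasiconvex functions}:
\begin{equation}\label{mainQ}
c\min\Bigl\{\kappa,\frac{\kappa^{2/3}}{\sqrt\delta}\Bigr\}\le N_{\mathcal Q}(\kappa,\delta)\le C\min\Bigl\{\kappa\log(2\kappa),\frac{\kappa^{3/4}}{\delta}\Bigr\}.
\end{equation}
So both aims of \cite{HLMV} can be met at once, but not at the convex rate. For $\delta\le\kappa^{-2/3}$, gradient descent is optimal up to a logarithm. For fixed $\delta>0$ our two bounds do not match.
\end{itemize}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:C} proves \eqref{mainC} and Section~\ref{sec:Q} proves \eqref{mainQ}. Open questions are collected in Section~\ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

We write $r_+:=\max\{r,0\}$. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are absolute. Except in the construction of Subsection~\ref{sub:lower}, we divide $h$ by $L$, so that $L=1$ and $\gamma=1/\kappa$.

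A function $h$ is strongly quasiconvex with modulus $\gamma$ if
\[
h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\tfrac\gamma2\|x-y\|^2
\]
for all $x,y\in\R^n$ and $\lambda\in[0,1]$. Let $\mathcal Q$ be the class of such functions with $1$-Lipschitz gradient, and let $\mathcal C\subset\mathcal Q$ consist of those that are $\gamma$-strongly convex. Each $h\in\mathcal Q$ has a unique minimizer $\overline x$, with value $h^*$, and satisfies (see \cite{VNC} and \cite[Section 2]{HLMV})
\begin{gather}
h(y)\le h(x)\ \Longrightarrow\ \ip{\nabla h(x)}{y-x}\le-\tfrac\gamma2\|y-x\|^2,\label{cut}\\
\tfrac\gamma4\|x-\overline x\|^2\le h(x)-h^*\le\tfrac12\|x-\overline x\|^2.\label{growth}
\end{gather}
By \eqref{cut}, the restriction of $h$ to a line has negative derivative before its minimizer and positive derivative after it.

Conversely, a coercive $C^1$ function satisfying \eqref{cut} is strongly quasiconvex with modulus $\gamma$ (see also \cite{VNC,MHSL}). Indeed, let $[l(t),r(t)]$ be its sublevel interval on a line. By \eqref{cut}, both $r'$ and $-l'$ are at most $2/(\gamma(r-l))$. For a point $z$ of the line, $(z-l(t))(r(t)-z)$ therefore vanishes at $t=h(z)$ and has derivative at most $2/\gamma$ afterwards. This is the required inequality.

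For $h\in\mathcal C$ we also use \cite[Theorem 2.1.5]{Nbook}:
\begin{gather}
h(y)\ge h(x)+\ip{\nabla h(x)}{y-x}+\tfrac12\|\nabla h(y)-\nabla h(x)\|^2,\label{interp}\\
\ip{\nabla h(y)-\nabla h(x)}{y-x}\ge\|\nabla h(y)-\nabla h(x)\|^2.\label{coco}
\end{gather}

A first-order method queries points $x_0,x_1,\dots$ and receives $h(x_k)$ and $\nabla h(x_k)$. It may choose each query, and the time to stop, as any randomized function of the earlier answers. Its output is its last query. The \emph{total ascent} of a run is
\[
\mathcal A:=\sum_k\int_0^1\ip{\nabla h(x_k+s(x_{k+1}-x_k))}{x_{k+1}-x_k}_+\,ds .
\]
It dominates $\sum_k(h(x_{k+1})-h(x_k))_+$. It also detects a zigzag across a valley when the values at the iterates decrease.

For $\mathcal F\in\{\mathcal C,\mathcal Q\}$, let $N_{\mathcal F}(\kappa,\delta)$ be the least $N$ for which some method has the following property. The method is given $\kappa$, $\delta$, $x_0$ and a number $\Delta\ge h(x_0)-h^*$. For every $n$ and every $h\in\mathcal F$, with probability at least $2/3$ it makes at most $N$ queries after $x_0$, its output has gap at most $\Delta/2$, and $\mathcal A\le\delta\Delta$.

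\begin{lemma}\label{gd}
A gradient step $x^+=x-\nabla h(x)$ has zero ascent. Moreover, $N_{\mathcal C}(\kappa,0)=O(\kappa)$ and $N_{\mathcal Q}(\kappa,0)=O(\kappa\log(2\kappa))$.
\end{lemma}

\begin{proof}
Let $g=\nabla h(x)$. The derivative of $h(x-sg)$ is at most $-(1-s)\|g\|^2$. This gives the first claim and $h(x^+)\le h(x)-\frac12\|g\|^2$. The bound for $\mathcal C$ is classical. For $h\in\mathcal Q$, put $\Psi(x):=\|x-\overline x\|^2+2(h(x)-h^*)$. By \eqref{cut} and \eqref{growth},
\[
\Psi(x^+)\le\Psi(x)-\gamma\|x-\overline x\|^2\le(1-\gamma/2)\Psi(x),
\]
and $\Psi(x_0)\le6\kappa\Delta$.
\end{proof}

\section{Strongly Convex Functions}\label{sec:C}

\subsection{Constant Parameters}

We first show that \eqref{hbh} with constant parameters cannot accelerate while keeping the ascent bounded. On $h(x)=\lambda x^2/2$, its characteristic polynomial is
\[
p_\lambda(\zeta)=\zeta^2-(1+\alpha-(\beta+\theta)\lambda)\zeta+\alpha-\theta\lambda .
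\]

\begin{proposition}\label{const}
There is $c_0>0$ with the following property. Let $\alpha\in[0,1]$, $\theta\ge0$, $\beta>0$ and $1\le T\le c_0\kappa$. Suppose that the roots of $p_\lambda$ have modulus at most $1-1/T$ for every $\lambda\in[\gamma,1]$. Then, for some $\lambda\in[\gamma,1]$ and every initialization,
$\mathcal A\ge\Omega(\sqrt{\kappa/T})\,(h(x_0)-h^*)$.
\end{proposition}

\begin{proof}
Let $a:=1-\alpha$. From $p_1(-1)>0$ we get $\beta+2\theta<4$. The roots of $p_\lambda$ satisfy
\[
(1-\zeta_1)(1-\zeta_2)=\beta\lambda,\qquad 2-\zeta_1-\zeta_2=a+(\beta+\theta)\lambda,\qquad 1-\zeta_1\zeta_2=a+\theta\lambda .
\]
At $\lambda=\gamma$, the last identity gives $a\ge1/T-2\gamma\ge8\gamma$. The bound $\sum_i(1-\zeta_i)^{-1}\le2T$ gives $a\le2\beta T/\kappa$.

Now take $\lambda=a/8$. If $c_0$ is small, the same identities show that the roots are $re^{\pm i\omega}$ with $r^2\ge1-2a$ and $\Omega(\sqrt{\beta a})\le\omega\le\pi/4$. Hence $x_k=Br^k\cos(\omega k+\varphi)$ with $|B|\ge|x_0|$. The first $1/a$ steps contain $\Omega(\sqrt{\beta/a})=\Omega(\sqrt{\kappa/T})$ half-periods. In each of them the polygon crosses $0$ and then climbs to a fixed fraction of $h(x_0)$.
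\end{proof}

\subsection{A Heavy Ball Method with Switched Damping}

Write $g_k:=\nabla h(x_k)$. Given $\delta\in[1/\kappa,1]$, let $P:=\lceil5\cdot10^5/\delta\rceil$, and let $I\ge1$ be the least integer with $16^IP\ge\kappa$. The constants are not optimized. One \emph{cycle} of the method is as follows.

\begin{enumerate}
\item Take $P$ gradient steps from $x_0$ and set $v_P:=-g_P$.
\item For $i=1,\dots,I$ (\emph{stage} $i$), set $a:=4^{-i}$, multiply the current $v_k$ by $4$, and perform $P/a$ iterations of
\begin{equation}\label{alg}
\begin{aligned}
x_{k+1}&=x_k-g_k+v_k,\\
v_{k+1}&=\begin{cases}(1-a)v_k-g_{k+1}&\text{if }\ip{g_{k+1}}{v_k}+\frac a2\|v_k\|^2>\frac34\|g_{k+1}\|^2,\\ v_k&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
\item Finish with one gradient step.
\end{enumerate}

Within a stage, \eqref{alg} is the method \eqref{hbh} with $(\alpha_k,\theta_k,\beta_k)$ equal to $(1-a,1-a,1+a)$ or to $(1,1,0)$. In the second mode, friction and gradient force are both off, and only inertia and Hessian damping act. The switch makes $\|v_k\|$ nonincreasing. Keeping an aggregated direction of nonincreasing norm is an idea from Wolfe's conjugate subgradient method \cite{W}.

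\begin{theorem}\label{cycle}
Let $h\in\mathcal C$, $\delta\in[1/\kappa,1]$ and $\Delta_0:=h(x_0)-h^*$. One cycle uses $O(\sqrt{\kappa/\delta})$ gradient evaluations, has total ascent at most $\delta\Delta_0/100$, and ends at a point with gap at most $0.9\,\Delta_0$.
\end{theorem}

\begin{proof}
The number of evaluations is $O(4^IP)=O(P+\sqrt{P\kappa})=O(\sqrt{\kappa/\delta})$. Put
\[
y_k:=x_k-g_k,\qquad\psi_k:=h(x_k)-\tfrac12\|g_k\|^2,\qquad\ell_k(z):=\psi_k+\ip{g_k}{z-y_k}.
\]
Then $h(y_k)\le\psi_k$, and \eqref{interp} can be rewritten as
\begin{equation}\label{minor}
\ell_k(y_j)\le\psi_j\quad\text{for all }j,k,\qquad\ell_k(\overline x)\le h^*.
\end{equation}

\emph{One iteration.} In \eqref{alg}, abbreviate $g:=g_{k+1}$ and $v:=v_k$, and set
\[
s:=a\|v\|^2,\quad q:=\ip gv+\tfrac s2,\quad e_k:=\|v_k\|^2-\|v_{k+1}\|^2,\quad d_k:=\tfrac s2+\tfrac14\|g\|^2 .
\]
In the first case of \eqref{alg} we have $\|g\|^2<\frac43q$. Since $a\le\frac14$,
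\[
e_k=s+2(1-a)q-\|g\|^2\ge s+q/6 .
\]
Thus $s\le e_k$, $q\le6e_k$ and $\|g\|^2\le8e_k$ in this case. In the second case $e_k=0$. So $e_k\ge0$ and $q\le\frac34\|g\|^2+6e_k$ in both cases. As $y_{k+1}-y_k=v-g$, \eqref{minor} gives
\begin{equation}\label{desc}
\psi_{k+1}-\psi_k\le\ip gv-\|g\|^2\le-d_k+6e_k .
\end{equation}
Let $w_k:=v_k-g_k=x_{k+1}-x_k$. Using $\ip g{g-g_k}\le\frac14\|g\|^2+\|g-g_k\|^2$, we get
\begin{equation}\label{slope}
\ip g{w_k}=\ip gv-\|g\|^2+\ip g{g-g_k}\le6e_k+\|g-g_k\|^2 .
\end{equation}
By convexity, the slope of $h$ on $[x_k,x_{k+1}]$ is largest at $x_{k+1}$. Hence the right-hand side of \eqref{slope} bounds the ascent of this step.

By \eqref{coco}, $\|v-g\|^2=\|w_k-(g-g_k)\|^2\le\|w_k\|^2-\|g-g_k\|^2$. In the second case $w_{k+1}=v-g$. In the first case,
\[
\|w_{k+1}\|^2-\|v-g\|^2=-e_k+2\ip g{av+g}\le-e_k+as+3\|g\|^2\le24e_k .
\]
Therefore $J_k:=\|w_k\|^2+30\|v_k\|^2$ satisfies, within each stage,
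\begin{equation}\label{J}
J_k-J_{k+1}\ge6e_k+\|g_{k+1}-g_k\|^2 .
\end{equation}
So the decrease of $J_k$ pays for all the ascent.

\emph{Total ascent.} Let $J_i^{\rm in}$ and $J_i^{\rm out}$ be the values of $J_k$ at the beginning of stage $i$ (after rescaling) and at its end. Let $D_i$ be the sum of the $d_k$ over that stage, and put $D:=\sum_iD_i$ and $S:=\sum_iJ_i^{\rm in}$. By \eqref{slope} and \eqref{J}, $\mathcal A\le S$.

We have $J_{k+1}\le32\|v_k\|^2+2\|g_{k+1}\|^2\le64d_k/a$. Since $J_k$ is nonincreasing over the $P/a$ iterations of the stage, $J_i^{\rm out}\le64D_i/P$. During the initial gradient steps $\|g_k\|$ is nonincreasing, by \eqref{coco}. Hence, before the first rescaling, $J_P=34\|g_P\|^2\le68\Delta_0/P$. A rescaling replaces $(w,v)$ by $(w+3v,4v)$, which multiplies $J$ by at most $17$. It follows that
\[
S\le1156(\Delta_0+D)/P .
\]
Let $K$ be the last index of stage $I$. Summing \eqref{desc} and using \eqref{J},
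\begin{equation}\label{D}
D\le\psi_P-\psi_K+S\le\Delta_0+S .
\end{equation}
By the choice of $P$, these two bounds give $S\le\delta\Delta_0/100$.

\emph{Contraction.} We maintain a convex combination $m$ of the $\ell_j$ with gradient $-av_k$. Start with $m=\ell_P$ and $a=1$. Rescaling leaves $av_k$ unchanged. In the first case of \eqref{alg}, replace $m$ by $(1-a)m+a\ell_{k+1}$. By \eqref{minor}, this replacement does not lower $m(y_{k+1})$, and $m(\overline x)\le h^*$ at all times. Before the replacement,
\[
m(y_{k+1})-m(y_k)=-a\ip v{v-g}\ge-\tfrac32s-\tfrac a2\|g\|^2\ge-3d_k .
\]
So the final $m$ satisfies $m(y_K)\ge\psi_P-3D$.

Let $\Delta':=\psi_K-h^*$. Strong convexity gives $\|y_K-\overline x\|^2\le2\kappa\Delta'$. In the last stage $\kappa a^2\le P$, and $\|v_K\|^2\le2D/P$ because $\|v_k\|$ is nonincreasing. Consequently,
\[
\psi_P-h^*\le3D+a\|v_K\|\,\|y_K-\overline x\|\le3D+2\sqrt{D\Delta'}\le5D+\Delta'/2 .
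\]
Inserting the first inequality of \eqref{D} gives $\frac92\Delta'\le4(\psi_P-h^*)+5S\le4.05\,\Delta_0$. The cycle ends at $y_K$, whose gap is at most $\Delta'\le0.9\,\Delta_0$.
\end{proof}

At high accuracy, the ascent constraint adds only a one-time cost to Nesterov's bound.

\begin{corollary}[Convergence rate]\label{rate}
Let $h\in\mathcal C$, $\delta\in[1/\kappa,1]$ and $\epsilon\in\,]0,\frac12]$. A deterministic method, using only gradients and no estimate of $\Delta_0$, reaches a gap of at most $\epsilon\Delta_0$ with $\mathcal A\le\delta\Delta_0$ after
\[
O\bigl(\sqrt{\kappa/\delta}+\sqrt\kappa\,\log(1/\epsilon)\bigr)
\]
queries.
\end{corollary}

\begin{proof}
Run $O(\log(1/\epsilon))$ cycles, using $\delta_j:=\min\{1,1.05^j\delta\}$ in cycle $j\ge0$. The ascent is at most $\frac{\delta\Delta_0}{100}\sum_j0.945^j\le\delta\Delta_0$. The cost is $O(\sum_j\sqrt{\kappa/\delta_j})$.
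\end{proof}

\subsection{Optimality}

\begin{theorem}\label{lowC}
For $\delta\in[0,1]$ we have $N_{\mathcal C}(\kappa,\delta)\ge\frac1{1600}\min\{\kappa,\sqrt{\kappa/\delta}\}$. This holds already for $n=1$, and also when $\mathcal A$ is replaced by $\sum_k(h(x_{k+1})-h(x_k))_+$.
\end{theorem}

\begin{proof}
Take $x_0=0$, $\Delta=\gamma/2$ and
\[
h_s(x):=\tfrac\gamma2(x-1)^2+\tfrac{1-\gamma}2(x-s)_+^2,\qquad s\in[0,1].
\]
Consider a successful method with $N\le\kappa/1600$. With probability at least $2/3$, its run on $h_1$ passes $1/4$ within $N$ queries. Fix such a run and let $s\in[0,\frac14]$. Let $z$ be the first query larger than $s$, let $z^-\in[0,s]$ be the largest earlier query, and put $r:=z-s$. With the same random choices, the run on $h_s$ makes the same queries up to and including $z$.

The set of $s$ with $r<1/(40N)$ has measure at most $1/40$. The same is true of the set with $s-z^->9r$, since such $s$ lie in the last tenth of an interval between consecutive record queries. For every other $s$ we have $r\ge40\gamma$, and so
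\[
h_s(z)-h_s(z^-)\ge\frac{r^2}2-10\gamma r\ge\frac{r^2}4\ge\frac1{6400N^2}.
\]
For uniformly distributed $s$, this increase occurs with probability at least $\frac23\cdot\frac45>\frac13$. The same then holds for some fixed $s$. Hence $1/(6400N^2)\le\delta\gamma/2$.
\end{proof}

Lemma~\ref{gd}, Corollary~\ref{rate} and Theorem~\ref{lowC} together prove \eqref{mainC}.

\section{Strongly Quasiconvex Functions}\label{sec:Q}

\subsection{Acceleration with Small Ascent}

Our method has two parts. The first shrinks a ball containing $\overline x$, as in geometric descent \cite{BLS}. It uses the exponential step times of continuized acceleration \cite{Even,WW}. The second part is a cautious form of Nesterov's normalized gradient method \cite{N84}. If a zero gradient is found, the method stops at $\overline x$.

\medskip
\noindent\emph{Part I.} Start with $y=z=x_0$ and $R^2=4\kappa\Delta$. While $R^2>\sqrt\kappa\,\Delta$, draw an independent exponential variable $\xi$ of mean $1$ and set
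\[
t:=\delta\kappa^{1/4}\Delta/R^2,\qquad x:=z+e^{-t\xi}(y-z),\qquad g:=\nabla h(x),
\]
\[
b:=\bigl(\ip g{z-x}+\tfrac\gamma2R^2\bigr)_+,\qquad\lambda:=\frac b{\|g\|^2},\qquad d:=\frac{b^2}{\|g\|^2+\gamma b}.
\]
Then update
\[
y\leftarrow x-g,\qquad z\leftarrow\frac{z+\lambda\gamma x-\lambda g}{1+\lambda\gamma},\qquad R^2\leftarrow R^2-d .
\]
The queries of this iteration are $x$ and the new $y$.

\medskip
\noindent\emph{Part II.} Let $\sigma^2:=\delta\Delta/\sqrt\kappa$. A \emph{walk towards $z$} moves from the current point to $z$ in steps of length $\sigma$, the last one possibly shorter. It stops at the first point $x$, possibly the initial one, with $\ip{\nabla h(x)}{z-x}\ge0$.

Repeat the following $\lfloor\sqrt\kappa\rfloor+1$ times: walk towards $z$, and at the stopping point $x$ replace $z$ by $z-\sqrt\Delta\,\nabla h(x)/\|\nabla h(x)\|$. Finally, walk towards the stopping point with the least value of $h$.

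\begin{theorem}\label{upQ}
Let $h\in\mathcal Q$, $\delta\in\,]0,1]$ and $\Delta\ge h(x_0)-h^*$. Almost surely, the method ends at a point with gap at most $\Delta/2$. Its expected number of queries is $O(\kappa^{3/4}/\delta)$, and $\E\mathcal A\le20\,\delta\Delta$.
\end{theorem}

\begin{proof}
We first show that $\|z-\overline x\|^2\le R^2$ throughout Part I. Initially this is \eqref{growth}. In an iteration, let
\[
Q(p):=\|p-z\|^2+2\lambda\ip g{p-x}+\lambda\gamma\|p-x\|^2 .
\]
By \eqref{cut}, $Q(\overline x)\le R^2$. The new center $z^+$ minimizes $Q$. Dropping the last term of $Q$ shows that $\min Q\ge2\lambda\ip g{z-x}-\lambda^2\|g\|^2$. Therefore
\[
\|z^+-\overline x\|^2\le\frac{R^2-2\lambda\ip g{z-x}+\lambda^2\|g\|^2}{1+\lambda\gamma}=R^2-d .
\]

Let $\varphi(s):=h(z+e^{-ts}(y-z))$, so that $\varphi'(\xi)=t\ip g{z-x}$. For bounded continuous $f$ we have $\E\int_0^\xi f=\E f(\xi)$. Apply this to $\varphi'$ and to $(\varphi')_+$, conditionally on the past, and use Lemma~\ref{gd}. The expected ascent of the iteration is at most $\E[tb]$, and
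\begin{equation}\label{drift}
\E h(y^+)-h(y)\le\E\bigl[tb-\tfrac12\|g\|^2\bigr]-\tfrac12\delta\kappa^{-3/4}\Delta .
\end{equation}

Summing over the iterations, $\sum d/R^4\le2/(\sqrt\kappa\,\Delta)$. Indeed, every term but the last is at most the increment of $1/R^2$, and the last is at most $1/R^2$. The definition of $d$ gives $b\le\|g\|\sqrt d+\gamma d$. By the Cauchy--Schwarz inequality and $\gamma R^2\le4\Delta$,
\[
\sum tb\le\delta\Bigl(2\Delta\sum\|g\|^2\Bigr)^{1/2}+8\delta\Delta .
\]
Truncate Part I after a fixed number of iterations. Let $T$ be the number performed, and put $X:=\E\sum tb$ and $Y:=\E\sum\|g\|^2$. The last bound and \eqref{drift} give
\[
X\le\delta\sqrt{2\Delta Y}+8\delta\Delta,\qquad\tfrac12Y+\tfrac12\delta\kappa^{-3/4}\Delta\,\E T\le\Delta+X .
\]
Since $\sqrt{2\Delta Y}\le Y/4+2\Delta$, we obtain $Y\le44\Delta$, $X\le18\delta\Delta$ and $\E T\le22\kappa^{3/4}/\delta$. Monotone convergence removes the truncation. At the end of Part I, we have $\|z-\overline x\|^2\le\sqrt\kappa\,\Delta$ and $\E h(y)-h^*\le19\Delta$. Hence $\E\|y-z\|=O(\sqrt{\kappa\Delta})$, by \eqref{growth}.

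A walk can go uphill only in its last step, after passing the minimizer of $h$ on the line. So its ascent is at most $\sigma^2/2$, and the ascent of Part II is at most $\frac32\delta\Delta$. Also, the value at the stopping point of a walk does not exceed the value at its target.

Suppose a stopping point $x$ has gap larger than $\Delta/2$, and let $u:=\nabla h(x)/\|\nabla h(x)\|$. By \eqref{growth}, $h(\overline x+\sqrt\Delta\,u)\le h(x)$. Then \eqref{cut} and the stopping rule give
\[
\ip u{z-\overline x}\ge\ip u{x-\overline x}\ge\sqrt\Delta .
\]
So the update lowers $\|z-\overline x\|^2$ by at least $\Delta$. This can happen at most $\sqrt\kappa$ times. Hence some stopping point has gap at most $\Delta/2$, and so does the output.

The walks before the last have total length at most $\|y-z\|+(\sqrt\kappa+1)\sqrt\Delta$, and the last walk is no longer than their total. Thus Part II uses $O(\sqrt\kappa+\sqrt{\kappa\Delta}/\sigma)=O(\kappa^{3/4}/\sqrt\delta)$ queries in expectation.
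\end{proof}

Replace $\delta$ by $\delta/120$ and apply Markov's inequality to the ascent and to the number of queries. With Lemma~\ref{gd}, this proves the upper bound in \eqref{mainQ}. Running the method successively with $\Delta,\Delta/2,\dots$ gives the following.

\begin{corollary}[Convergence rate]
Under the assumptions of Theorem~\ref{upQ}, for $\epsilon\in\,]0,\frac12]$ a gap of at most $\epsilon\Delta$ is reached with $\E\mathcal A\le40\,\delta\Delta$ and $O(\kappa^{3/4}\delta^{-1}\log(1/\epsilon))$ expected queries.
\end{corollary}

\begin{remark}
For fixed $\delta$, this improves on the order $\kappa^2$ obtained in \cite{HLMV} and on the order $\kappa$ of gradient descent. Unlike the accelerated bounds in \cite{HSS,WW}, it involves no quasar-convexity parameter.
\end{remark}

\subsection{Failure of the Convex Trade-off}\label{sub:lower}

\begin{theorem}\label{lowQ}
For $\delta\in[0,1]$ we have $N_{\mathcal Q}(\kappa,\delta)=\Omega(\min\{\kappa,\kappa^{2/3}/\sqrt\delta\})$.
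\end{theorem}

The proof of Theorem~\ref{lowC} hides one steep wall. Here we hide about $\kappa^{1/3}$ walls, and the way past each one is revealed only on touching it. Chains of hidden directions go back to \cite{NY}, and our treatment of randomized methods follows the pattern of \cite{CDHS}. The smoothed maximum is that of \cite{N05}.

Fix an integer $M\ge1$ and put $G:=2000M$, $\mu:=1/(10G)$ and $\varrho:=\mu^{-1/2}$. Take orthonormal vectors $e_1,\dots,e_{M+1}$ and numbers $a_1,\dots,a_M\in[1,2]$. Write $x^j:=\ip x{e_j}$ and $H(r):=\int_0^r\min\{s_+,1\}\,ds$. We use the following \emph{pieces} $(q_i,b_i)$:
\[
\begin{array}{l|l|l}
&q_i(x)&b_i(t)\\\hline
\text{ball}&\mu\|x\|^2+4H(\|x\|-\varrho)&t/G+1/20\\
\text{face }j\ (1\le j\le M+1)&\mu\|x\|^2-x^j&t/G+4\arctan(t/8+2j)\\
\text{wall }j\ (1\le j\le M)&\mu\|x\|^2+x^j-x^{j+1}&t/G+a_j
\end{array}
\]
Let $\lambda_i(t):=1/b_i'(t)\in[1,G]$, and define
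\[
u_i(x,t):=\lambda_i(t)\bigl(q_i(x)-b_i(t)\bigr),\qquad
\Phi(x,t):=\max_w\Bigl\{\sum_iw_iu_i(x,t)-\tfrac12\|w\|^2\Bigr\},
\]
where $w$ ranges over the unit simplex. The maximizer is the projection of $u$ onto the simplex, so $w_i=(u_i-\nu)_+$ for a threshold $\nu$. The function $\Phi$ is $C^1$, and
\begin{equation}\label{smax}
\Phi=\nu+\tfrac12\|w\|^2,\qquad\Phi-\tfrac12\le\nu<\Phi,\qquad u_i\le\Phi+\tfrac12\quad\text{for all }i .
\end{equation}

\begin{lemma}\label{hard}
The equation $\Phi(x,h(x))=0$ defines a function $h$ that is strongly quasiconvex with modulus $\mu$ and has an $O(M^2)$-Lipschitz gradient. Moreover, $h(0)\le0$, $h^*\le-90M$, and
\begin{equation}\label{coer}
h(x)\ge G\bigl(\mu\|x\|^2-\tfrac1{20}\bigr)-\tfrac12\ge-101M .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_i:=\lambda_i'/\lambda_i=-b_i''/b_i'$. This vanishes for the ball and the walls. For face $j$, with $z_j:=t/8+2j$, we have $|\rho_j|\le|z_j|/(4+4z_j^2)\le\frac18$. Hence $\sum_i\rho_i^2=O(1)$. Also $\rho_i'=O(1)$.

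We have $\partial_tu_i=-1+\rho_iu_i$. By \eqref{smax}, pieces with $w_i>0$ satisfy $|u_i-\Phi|\le\frac12$. Therefore
\begin{equation}\label{dt}
-\partial_t\Phi=1-\sum_iw_i\rho_iu_i\in[\tfrac12,\tfrac32]\qquad\text{whenever }|\Phi|\le1 .
\end{equation}
Since $\Phi(x,t)\to\mp\infty$ as $t\to\pm\infty$, there is exactly one root $t=h(x)$. Furthermore, $\Phi(x,t)\le0$ if and only if $h(x)\le t$. By the implicit function theorem, $h$ is $C^1$ and
\begin{equation}\label{grad}
\nabla h=\frac{\sum_iw_i\lambda_i\nabla q_i}{1-\sum_iw_i\rho_iu_i}.
\end{equation}

Inequality \eqref{coer} follows from $u_i\le\frac12$ for the ball. Every $u_i$ is negative at $(0,0)$ and at $(7\sum_je_j,-90M)$, which gives the bounds on $h(0)$ and $h^*$.

The function $\Phi(\cdot,t)$ is $2\mu$-strongly convex, as a maximum of such functions. If $h(y)\le h(x)=t$, then $\Phi(y,t)\le\Phi(x,t)$, and so $\ip{\nabla_x\Phi(x,t)}{y-x}\le-\mu\|y-x\|^2$. With \eqref{dt}, this yields \eqref{cut} for the modulus $\mu$. As $h$ is coercive, it is strongly quasiconvex.

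It remains to bound the local Lipschitz constant of $\nabla h$. Suppose first that $\|x\|\ge3\varrho$. Then $4H(\|x\|-\varrho)\ge2\|x\|+10$, and the ball gives $h(x)/G\ge q_{\rm ball}(x)-1$. Hence $q_i-b_i\le-2$ for all other pieces, and their weights vanish. In this region $h=G(q_{\rm ball}-\frac1{20})-\frac12$, whose gradient is $O(G)$-Lipschitz.

Now suppose that $\|x\|<4\varrho$. Then $\mu\|x\|=O(M^{-1/2})$, so the Jacobian of $(q_i)_i$ has operator norm $O(1)$. In particular $\|\nabla h\|=O(G)$. Put $U_i(x):=u_i(x,h(x))$. Near a given point, only pieces with $|U_i|\le1$ at that point can have positive weight, and we restrict attention to them. Since
\[
\nabla(U_i+h)=\lambda_i\nabla q_i+\rho_iU_i\nabla h,
\]
the map $x\mapsto(U_i+h)_i$ is locally $O(G)$-Lipschitz in the Euclidean norm. Projection onto the simplex is nonexpansive, and it is unchanged when a constant is added to all coordinates. So $w$ is also locally $O(G)$-Lipschitz.

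Each $\lambda_i(h(x))\nabla q_i(x)$ is locally $O(G^2)$-Lipschitz, and each $\rho_i(h(x))U_i(x)$ is locally $O(G)$-Lipschitz. Together with the bounds on the Jacobian and on $\sum_i\rho_i^2$, this shows that the numerator of \eqref{grad} is locally $O(G^2)$-Lipschitz and that its denominator is locally $O(G)$-Lipschitz. The numerator is $O(G)$ and the denominator lies in $[\frac12,\frac32]$. Hence $\nabla h$ is $O(G^2)$-Lipschitz.
\end{proof}

For $1\le j\le M$, define $h_j$ in the same way, using only the ball, the faces $1,\dots,j$ and the walls $1,\dots,j-1$. Then $h_j\le h$, and $h_j$ satisfies \eqref{coer}. Let $\nu_j(x)$ be the corresponding threshold at $t=h_j(x)$, and define the continuous function
\[
\xi_j(x):=\mu\|x\|^2+x^j-\bigl(h_j(x)+\nu_j(x)\bigr)/G .
\]
Both $h_j$ and $\xi_j$ depend only on $e_1,\dots,e_j$ and $a_1,\dots,a_{j-1}$.

\begin{lemma}\label{gate}
Let $\eta\le\frac1{10}$. Suppose that $h(x)\le G/10$ and $|x^i|\le\eta$ for all $i>j$.
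\begin{itemize}
\item[$(a)$] If $\xi_j(x)\le a_j-\eta$, then $h(x)=h_j(x)\ge-24M$ and $\nabla h(x)=\nabla h_j(x)$.
\item[$(b)$] If $G(\xi_j(x)-a_j-\eta)\ge r>0$, then $h(x)\ge h_j(x)+\frac18\min\{r,r^2\}$.
\item[$(c)$] If $|x^j|\le\eta$, then $\xi_j(x)\le\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t:=h_j(x)$. By \eqref{coer}, $|t|\le G/10$ and $\mu\|x\|^2\le\frac15$. This gives $(c)$. At $(x,t)$, wall $j$ satisfies
\begin{equation}\label{wall}
u_{\rm wall}-\nu_j=G\bigl(\xi_j(x)-x^{j+1}-a_j\bigr).
\end{equation}

$(a)$ It suffices to show that every omitted piece has $u_i\le\nu_j$, since the root and the weights are then unchanged. For wall $j$ this is \eqref{wall}. Each later wall has $q_i-b_i\le\frac15+2\eta+\frac1{10}-1\le-\frac12$. Hence $u_i\le-\frac12\le\nu_j$.

Next, $\xi_j\le2$ gives $x^j\le2+t/G$. Since face $j$ has $u_j\le\frac12$,
\[
-4\arctan z_j\le x^j+t/G+\tfrac12<\pi .
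\]
So $z_j>-1$, which implies $t\ge-24M$ and $z_i>1$ for $i>j$. Each later face therefore has $b_i\ge3$ and $u_i\le-2$.

$(b)$ By \eqref{wall}, $u_{\rm wall}\ge\nu_j+r$. Suppose $r\le2$. Multiply the optimal weights of $h_j$ by $1-r/2$ and give weight $r/2$ to wall $j$. Using \eqref{smax}, this yields $\Phi(x,t)\ge r^2/4$. Then \eqref{dt} gives $h(x)-t\ge r^2/8$.

Suppose $r>2$. The function $u_{\rm wall}$ has derivative $-1$ in $t$, and it is at most $\frac12$ at level $h(x)$. Hence $h(x)-t\ge r-1\ge r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowQ}]
We may assume that $\kappa$ is large. By Lemma~\ref{hard}, we can choose $M=\Theta(\kappa^{1/3})$ so that a fixed positive multiple of $h$ lies in $\mathcal Q$. We keep the unscaled $h$, and take $x_0=0$ and $\Delta=101M$. Let $P$ be the largest even integer not exceeding $\frac1{300}\min\{M/\sqrt\delta,M^2\}$, and set
\[
\eta:=\frac1{10P},\qquad r:=\frac G{4P},\qquad\omega:=\frac1{16}\min\{r,r^2\}.
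\]
For large $M$, direct substitution gives
\begin{equation}\label{pars}
\delta\Delta/\omega\le M/64,\qquad2\Delta/\omega\le MP/512 .
\end{equation}
We show that a successful method has $N\ge MP/512$, which is the claim.

Split the coordinates of $\R^n$ into $M+1$ blocks of size $d$. Let $e_j$ be a uniformly random standard basis vector of block $j$, and let $a_j$ be uniform on $[1,2]$, all independently. By averaging, we can fix the random choices of the method so that it succeeds with probability at least $2/3$ on this random $h$. We stop it after $N$ queries. On a successful run, the whole polygon lies in $\{h\le\Delta\}\subset\{h\le G/10\}$.

\emph{An ideal run.} Start in stage $1$. In stage $j$, answer queries with $h_j$. The stage ends as soon as the segment leading to a proposed query contains a point with $\xi_j\ge a_j-\eta$. That query becomes the starting point of stage $j+1$ and is answered with $h_{j+1}$. The ideal run terminates at the end of stage $M$.

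The points proposed up to the end of stage $i-1$ are independent of $e_i$. A point with $\mu\|x\|^2\le1$ has at most $1/(\mu\eta^2)$ coordinates larger than $\eta$ in absolute value. So, for large $d$, the following event $\mathcal G$ has probability at least $0.9$: for every $i$, all points with $\mu\|x\|^2\le1$ proposed up to the end of stage $i-1$ satisfy $|x^i|\le\eta$.

Suppose that $\mathcal G$ occurs and the true run succeeds. By induction, \eqref{coer} and Lemma~\ref{gate}$(a),(c)$, the two runs coincide until the ideal run terminates. Moreover, each stage $j$ starts with $\xi_j\le\frac12$. Every query answered in the ideal run has gap at least $66M>\Delta/2$. Hence all $M$ stages are completed.

\emph{Costly stages.} Condition on $e_1,\dots,e_j$ and $a_1,\dots,a_{j-1}$. Let $\Gamma$ be the polygon that the method would follow from the start of stage $j$ if it were always answered with $h_j$. It does not depend on $a_j$.

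Divide $[1,\frac32]$ into $P/2$ cells $[p,p+1/P]$. For a cell, let $x'$ and $x''$ be the first points of $\Gamma$ at which $\xi_j$ equals $p$ and $p+1/P$, respectively. Call the cell \emph{exposed} if both points exist, they lie on one segment of $\Gamma$, and $h_j(x'')\ge h_j(x')-\omega$. Call the stage \emph{costly} if it never starts, or if one of the following holds:
\begin{itemize}
\item[$(i)$] $a_j\in[p+\frac1{4P},p+\frac1{2P}]$ for some exposed cell;
\item[$(ii)$] at least $P/4$ cells are not exposed, and $a_j\ge\frac74$.
\end{itemize}
If at least $P/4$ cells are exposed, then $(i)$ has conditional probability at least $1/16$. Otherwise $(ii)$ has conditional probability $1/4$. So the number of costly stages stochastically dominates a binomial variable with parameters $M$ and $1/16$. For large $M$, it is at least $M/32$ with probability at least $0.9$.

\emph{Counting.} With positive probability, the method succeeds, $\mathcal G$ occurs, and at least $M/32$ stages are costly. Fix such an outcome.

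In case $(i)$, the stage ends on the segment containing $x'$ and $x''$. By Lemma~\ref{gate}, $h(x')=h_j(x')$ and $h(x'')\ge h_j(x'')+2\omega$. So this segment has ascent at least $\omega$. By \eqref{pars}, there are at most $M/64$ such stages. Hence at least $M/64$ stages satisfy $(ii)$.

In case $(ii)$, the true polygon passes through all cells, and $h=h_j$ at all their points $x'$ and $x''$. For each cell that is not exposed, either a query lies strictly between $x'$ and $x''$, or $h$ falls by more than $\omega$ between them. These arcs do not overlap. The total descent of $h$ along the polygon is at most $\Delta+\mathcal A\le2\Delta$. Therefore
\[
\frac M{64}\cdot\frac P4\le N+\frac{2\Delta}\omega ,
\]
and \eqref{pars} gives $N\ge MP/512$.
\end{proof}

\begin{remark}
At $\delta=\kappa^{-2/3}$, strongly convex functions require $\Theta(\kappa^{5/6})$ queries, whereas strongly quasiconvex functions require $\Omega(\kappa)$. Unlike Theorem~\ref{lowC}, Theorem~\ref{lowQ} uses high dimension and counts increases of $h$ between query points.
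\end{remark}

\section{Conclusions}\label{sec:end}

For smooth strongly convex functions, the trade-off between speed and total ascent is now determined up to constants for all $\delta\in[0,1]$. It is attained by gradient descent for $\delta\le1/\kappa$, and otherwise by Hessian-driven damping with friction and gradient force switched on and off. For smooth strongly quasiconvex functions, acceleration with an arbitrarily small fixed relative ascent is possible, but it is polynomially slower than in the convex case.

We have not determined the exponent of $\kappa$ in $N_{\mathcal Q}(\kappa,\delta)$ for fixed $\delta>0$; by \eqref{mainQ} it lies between $2/3$ and $3/4$. We also leave open whether the bound of Theorem~\ref{upQ} can be achieved by a deterministic method.

\end{document}
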